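# A Counting Proof of the Median Approximation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Median Approximation algorithm of Gilad-Bachrach and Burges (2013) selects a classifier using a sample of instances and a sample of hypotheses. Their main theorem says that the output maximizes the empirical depth and, with high probability, is almost as deep as the predicate median. The published proof passes through two uniform convergence theorems, both based on the ε-net theorem. We give a short direct proof of the whole statement, with the same constants. It compares the output with one fixed competitor and then counts the subsets that a class cuts out of a slightly extended sample. The only results it quotes are Hoeffding's inequality and Sauer's lemma.

**Keywords:** classification, predicate depth, median, VC dimension

## 1. Introduction

A learner who holds a posterior over classifiers often has to commit to a single one. Gilad-Bachrach and Burges (2013) proposed choosing the deepest, that is, the one whose least popular prediction has the most posterior support. This choice depends on the whole posterior and the whole instance space, so they gave an algorithm that works from samples of both. Their analysis culminates in the MA Theorem (Theorem 19 there), which is the subject of this note.

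The original proof first estimates the depth of every function in the class and then specializes to the output. Two observations allow a shorter route. First, on each instance the output either agrees with a fixed competitor or takes the opposite label. A one-sided estimate for that competitor therefore shows that no sampled instance is one on which the output has small depth. Second, a sample is unlikely to miss a large set of such instances. If it misses a set of measure $\delta$, then $k$ further points all fall in that set with probability $\delta^k$. By symmetry, frequent misses would make too many $k$-element subsets of the extended sample realizable.

Section 2 collects the definitions, and Section 3 states and proves the theorem. Section 4 compares the proof with earlier ones. Table 1 lists the notation.

| Symbol | Description |
|---|---|
| $\mathcal X,\ \mu$ | the instance space and a probability measure on it |
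| $\mathcal F,\ Q$ | a class of functions $\mathcal X\to\{\pm1\}$ and a probability measure on it |
| $S=(x_1,\dots,x_u)$ | the sampled instances |
| $T=(f_1,\dots,f_n)$ | the sampled functions |
| $f,\ g,\ h$ | the output, a fixed competitor, and an arbitrary member of $\mathcal F$ |
| $\phi(d,m)$ | $\sum_{i=0}^{\min(d,m)}\binom mi$ |

Table 1: Notation

## 2. Depth and Traces: Definitions and Properties

We use the depth functions of Gilad-Bachrach and Burges (2013). As in that paper, the sets and events that occur are taken to be measurable.

**Definition 1** *The depth and the empirical depth of $h$ at $x$ are*

$$D_Q(h\,|\,x)=\Pr_{h'\sim Q}[h'(x)=h(x)],\qquad \hat D_T(h\,|\,x)=\frac1n\,\big|\{j: f_j(x)=h(x)\}\big| .$$

*The depth, the empirical depth and the $\delta$-insensitive depth of $h$ are*

$$D_Q(h)=\inf_x D_Q(h\,|\,x),\qquad \hat D_T^S(h)=\min_i \hat D_T(h\,|\,x_i),\qquad D_Q^{\delta,\mu}(h)=\sup_{\mu(X')\le\delta}\ \inf_{x\notin X'}D_Q(h\,|\,x).$$

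*Further, let $h_\delta=\{x: D_Q(h\,|\,x)\le D_Q^{\delta,\mu}(h)\}$ and $\mathcal F_\delta=\{h_\delta: h\in\mathcal F\}$.*

Thus $D_Q^{0,\mu}(h)$ is the essential infimum of $D_Q(h\,|\,\cdot)$, and it is at least $D_Q(h)$. For $0<\delta<1$ we have

$$\mu(h_\delta)\ge\delta. \tag{1}$$

Indeed, if $r>D_Q^{\delta,\mu}(h)$, then $\{x: D_Q(h\,|\,x)<r\}$ cannot be an admissible $X'$, so its measure exceeds $\delta$. These sets decrease to $h_\delta$ as $r$ decreases to $D_Q^{\delta,\mu}(h)$.

**Definition 2** *The trace of a set $R\subseteq\mathcal X$ on a sequence $x_1,\dots,x_m$ is $\{i:x_i\in R\}$. The sequence misses $R$ if this trace is empty. The VC dimension of a family of sets is the supremum of the $m$ for which the family has $2^m$ different traces on some sequence of length $m$. Here a function is identified with the set on which it equals $+1$.*

We quote two textbook facts.

- **Sauer's lemma** (Sauer, 1972; Shelah, 1972). A family of VC dimension at most $d$ has at most $\phi(d,m)$ traces on any sequence of at most $m$ points.
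- **Hoeffding's inequality** (Hoeffding, 1963). The average of $n$ independent Bernoulli variables of mean $a$ is below $a-\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$.

## 3. Approximating the Median

The algorithm labels each sampled instance by the majority vote of $T$. It then discards the closest votes until the remaining labels can be realized in $\mathcal F$.

---

**Algorithm 1** Median Approximation (MA), from Gilad-Bachrach and Burges (2013)

**Inputs:** the samples $S$ and $T$, and an oracle $\mathcal A$ that finds a member of $\mathcal F$ consistent with a labeled sample whenever there is one.

**Outputs:** a function $f\in\mathcal F$ and a number $\hat D$.

**Details:**

1. Let $y_i$ be the majority label of $T$ at $x_i$, with ties going to $+1$. Let $q_i\le 1/2$ be the fraction of $T$ that votes against $y_i$.
2. Reorder the instances so that $q_1\ge\dots\ge q_u$, and put $q_0=1-q_1$.
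3. By binary search, find the least $i\in\{1,\dots,u\}$ for which $\mathcal A$ succeeds on $S^i=\{(x_k,y_k)\}_{k=i}^u$. Call it $i^*$.
4. Return the function $f$ found for $S^{i^*}$, and $\hat D=q_{i^*-1}$.

---

**Theorem 3** ***The MA Theorem*** (Gilad-Bachrach and Burges, 2013, Theorem 19)

1. *Algorithm 1 always terminates and outputs some $f\in\mathcal F$ and $\hat D$.*
2. *The outputs satisfy $\hat D=\hat D_T^S(f)$.*
3. *The function $f$ maximizes $\hat D_T^S$ over $\mathcal F$.*
4. *Let $\varepsilon,\delta>0$, and let $d$ be the smaller of the VC dimensions of $\mathcal F$ and $\mathcal F_\delta$. Draw $S\sim\mu^u$ and $T\sim Q^n$ independently. Then, with probability at least*
$$1-u\,e^{-2n\varepsilon^2}-\phi(d,2u)\,2^{1-\delta u/2},$$
*we have*
$$D_Q^{\delta,\mu}(f)\ \ge\ \sup_{g\in\mathcal F}D_Q^{0,\mu}(g)-2\varepsilon\ \ge\ \sup_{g\in\mathcal F}D_Q(g)-2\varepsilon .$$

The original statement also assumes $u\ge 8/\delta$, which we do not need. We may take $\delta<1$, since otherwise $D_Q^{\delta,\mu}(f)=\inf\emptyset$ and part 4 is trivial. The proof uses one lemma.

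**Lemma 4** ***Counting Traces***

*Let $\mathcal R$ be a family of sets, each of measure at least $\delta$, that has at most $\Phi$ traces on any sequence of at most $2u$ points. Then the probability $p$ that $S\sim\mu^u$ misses some member of $\mathcal R$ is at most $\Phi\,2^{1-\delta u/2}$.*

**Proof** Extend $S$ by $k=\lfloor\delta u/2\rfloor$ further independent points from $\mu$. Given any $S$ that misses some $R\in\mathcal R$, the new points all fall in $R$ with probability at least $\delta^k$. So $\{u+1,\dots,u+k\}$ is a trace of $\mathcal R$ on the extended sample with probability at least $p\,\delta^k$. The $u+k$ points are i.i.d., so the same holds for every set of $k$ indices. The expected number of traces is at most $\Phi$, and hence

$$\Phi\ \ge\ \binom{u+k}{k}\,p\,\delta^k\ =\ p\prod_{j=1}^k\frac{\delta(u+j)}{j}. \tag{2}$$

Each factor of the product is at least $2$, because $j\le\delta u/2$. Thus $p\le\Phi\,2^{-k}\le\Phi\,2^{1-\delta u/2}$. ■

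**Proof of the MA Theorem (Theorem 3)**

*Parts 1–3.* Let $\ell(h)$ be the last index $i$, after sorting, with $h(x_i)\ne y_i$, or $0$ if there is none. The value $\hat D_T(h\,|\,x_i)$ is $q_i\le1/2$ where $h(x_i)\ne y_i$, and $1-q_i\ge1/2$ elsewhere. Hence $\hat D_T^S(h)=q_{\ell(h)}$.

A function $h$ is consistent with $S^i$ exactly when $\ell(h)<i$. Also $\min_h\ell(h)<u$, since some member of $T$ votes for $y_u$. So the search ends with $i^*-1=\min_h\ell(h)=\ell(f)$. As $q_0\ge q_1\ge\dots\ge q_u$, all three claims follow.

*Part 4.* Index the instances in the order in which they were drawn. Fix $g\in\mathcal F$ and put $t=D_Q^{0,\mu}(g)$. Let $E$ be the event that, for all $i$,

$$D_Q(g\,|\,x_i)\ge t\qquad\text{and}\qquad \hat D_T(g\,|\,x_i)\ge D_Q(g\,|\,x_i)-\varepsilon .$$

The first inequality holds almost surely. Applying Hoeffding's inequality to the second, conditionally on $S$, gives $\Pr[E]\ge1-ue^{-2n\varepsilon^2}$.

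Suppose that $E$ holds. By part 3, $\hat D_T^S(f)\ge\hat D_T^S(g)\ge t-\varepsilon$. If $f(x_i)=g(x_i)$, then $D_Q(f\,|\,x_i)\ge t$. Otherwise the two labels are opposite, and

$$D_Q(f\,|\,x_i)=1-D_Q(g\,|\,x_i)\ \ge\ 1-\hat D_T(g\,|\,x_i)-\varepsilon=\hat D_T(f\,|\,x_i)-\varepsilon\ \ge\ t-2\varepsilon. \tag{3}$$

So on $E$ the sample $S$ misses $R_f$, where $R_h=\{x:D_Q(h\,|\,x)<t-2\varepsilon\}$.

Call $h$ *shallow* if $D_Q^{\delta,\mu}(h)<t-2\varepsilon$. For shallow $h$ we have $h_\delta\subseteq R_h$, and both sets have measure at least $\delta$ by (1). If $E$ holds and $f$ is shallow, then $S$ misses a member of each of the two nonrandom families

$$\{R_h: h\text{ shallow}\}\qquad\text{and}\qquad\{h_\delta: h\text{ shallow}\}.$$

On any sequence, the labels of $h$ determine the trace of $R_h$, so the first family has no more traces than $\mathcal F$. The second family is contained in $\mathcal F_\delta$. By Sauer's lemma, Lemma 4 applies with $\Phi=\phi(d,2u)$ to the family that corresponds to the smaller VC dimension. Therefore

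$$\Pr\Big[D_Q^{\delta,\mu}(f)<D_Q^{0,\mu}(g)-2\varepsilon\Big]\ \le\ ue^{-2n\varepsilon^2}+\phi(d,2u)\,2^{1-\delta u/2}. \tag{4}$$

Finally, let $g$ run through a sequence along which $D_Q^{0,\mu}(g)$ is nondecreasing and tends to its supremum. The events in (4) increase to the event $D_Q^{\delta,\mu}(f)<\sup_gD_Q^{0,\mu}(g)-2\varepsilon$, which therefore obeys the same bound. The last inequality of the theorem holds because $D_Q^{0,\mu}(g)\ge D_Q(g)$. ■

## 4. Relation to Previous Work

Here we describe what the proof replaces and what it borrows. The proof does not depend on this section.

### 4.1 The Original Analysis

The algorithm, the theorem and the sets $h_\delta$ are due to Gilad-Bachrach and Burges (2013), as is the idea that $S$ should meet every large set of low-depth instances. They prove parts 1–3 in their Lemmas 20–22. Our formula $\hat D_T^S(h)=q_{\ell(h)}$ condenses the computation in their Lemma 21.

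They derive part 4 from two uniform convergence results, one for each VC dimension (their Theorems 14 and 17). Both rest on Hoeffding's inequality and on the ε-net theorem, which is quoted and itself relies on Sauer's lemma. The second also needs a comparison of VC dimensions (their Lemma 18). Our remark that labels determine traces is a form of that comparison.

Comparing an empirical optimizer with one fixed competitor is standard in the analysis of empirical risk minimization. Here it removes the uniform convergence theorems, and it also avoids two difficulties in the published argument.

First, that argument uses a two-sided Hoeffding bound at every $x_i$, for which the union bound gives $2ue^{-2n\varepsilon^2}$. Step (3) needs only one side, and so yields the stated term $ue^{-2n\varepsilon^2}$.

Second, their Theorem 14 asserts that $\hat D_T^S(h)\ge D_Q^{0,\mu}(h)-\varepsilon$ for all $h$ simultaneously. This can fail, because the exceptional null set depends on $h$. Let $\mu$ be uniform on $[0,1]$, and let $\mathcal F$ consist of the constant $-1$ and the functions that equal $+1$ at exactly one point. Let $Q$ be concentrated on the constant. Then every $h$ has $D_Q^{0,\mu}(h)=1$, but the function that equals $+1$ at $x_1$ has empirical depth $0$. Our proof uses this lower bound only for the fixed function $g$.

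### 4.2 Multiclass Medians

Armstrong and Gilad-Bachrach (2021) extend the algorithm to several classes. Their Theorem 1 proves the analogue of parts 1–3 by a short argument about thresholds. It concerns the empirical depth only and does not give part 4, which is where our main simplification lies. We know of no earlier proof of part 4 other than the original one.

### 4.3 ε-Nets and Double Sampling

Together with Sauer's lemma, the conclusion of Lemma 4 is the ε-net theorem of Haussler and Welzl (1987). Enlarging the sample and appealing to symmetry goes back to Vapnik and Chervonenkis (1971).

The usual proof draws $u$ more points and shows, by a binomial tail estimate, that the missed set probably receives at least $\delta u/2$ of them. It then conditions on the pooled sample, permutes it at random, estimates the chance that a given large trace avoids the first half, and takes a union bound (see also Blumer et al., 1989). Komlós et al. (1992) sharpen the constants by using a second sample of a different size. Another known route goes through ε-approximations and gives worse constants (see Mustafa and Varadarajan, 2017).

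In Lemma 4 we require *all* the new points to fall in the missed set. The chance of this is a product, and the resulting trace is known exactly. The tail estimate, the condition $u\ge8/\delta$ and the analysis of the random permutation all give way to the single expectation (2). Related counts over subsets of a random sample appear in Clarkson and Shor (1989) and Gärtner and Welzl (2001), where they are applied to objects determined by a few sample points. We have not found (2) used to prove the ε-net theorem, although so elementary an argument may have been noticed before.

## 5. Discussion

The MA Theorem follows from a formula for the empirical depth, a comparison with one competitor, and a count of traces. No uniform estimate of depth is needed.

We chose $k$ to reproduce the published constants, but the count gives more. Inequality (2) holds for every $k\le u$. When $k=\lfloor\delta u\rfloor\ge1$, its product is at least $k^k/k!\ge2^{k-1}$. The factor $2^{1-\delta u/2}$ in Theorem 3 may therefore be replaced by $2^{2-\delta u}$, the case $\delta u<1$ being trivial.
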